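\documentclass[11pt]{article}
\usepackage[letterpaper,hmargin=1in,vmargin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vth}{\bar\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{A Lower Bound for $t$-Wise Independence on Dependency Graphs
of Small Vector Chromatic Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradwohl and Yehudayoff bounded the tails of a sum of $n$ random variables that
are $t$-wise independent on each independent set of a graph, in terms of its
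chromatic number $\chi$. For $t=2$ one can replace $\chi$ by the strict vector
chromatic number $\vth$, which may be far smaller. We show that this fails for
every fixed even $t\ge4$. For every $\eps>0$ we construct graphs with
arbitrarily large $\chi$, and with $\vth$ polylogarithmic in $\chi$, on which
their bound is tight up to a factor $\chi^{\eps}$. This holds for all
deviations between a large multiple of $\sqrt n$ (depending on $\chi$) and $n/2$.
\end{abstract}

\section{Introduction}

A sum $X=\sum_{i=1}^n X_i$ of independent $[0,1]$-valued random variables is
concentrated around its mean $\mu$ \cite{H63}, and much of this concentration
survives when independence is weakened. One weakening is $t$-wise independence.
Here upper bounds were given by Bellare and Rompel \cite{BR94} and Skorski
\cite{S22}, among others, and lower bounds by Peled, Yadin and Yehudayoff
\cite{PYY11} and Bun and Steinke \cite{BS14}. Another weakening asks for
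independence only on the independent sets of a graph $G$. For this setting see
Janson \cite{J04} and the later works \cite{PRW15,LRZ18}.

Gradwohl and Yehudayoff \cite{GY07} allowed both at once. They proved that if
$t$ is even and the variables in each independent set of $G$ are $t$-wise
independent, then for every $a>0$,
\begin{equation}\label{eq:GY}
\Pr\left[|X-\mu|\ge a\right]<2\sqrt{\pi t}\cdot
\left(\frac{\sqrt{nt\cdot\chi(G)}}{a}\right)^t .
\end{equation}
For fixed $t$, a disjoint union of $k$-cliques shows that \eqref{eq:GY} can be
tight: take $n/k$ bits that are $t$-wise independent and all equal to $1$ with
probability $\Omega((k/n)^{t/2})$ \cite{PYY11}, and repeat each bit $k$ times.
In this example, however, the variance of $X$ is already of order $nk$. It
leaves open the possibility that $\chi(G)$ is only a crude estimate for the
factor by which $G$ can inflate the variance. That factor is at most the strict
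vector chromatic number $\vth(G)$, which is the Lov\'asz number of the
complement of $G$ \cite{L79,KMS98}.

In this paper we rule out this possibility for every fixed even $t\ge4$. We
construct graphs for which $\vth(G)$ is polylogarithmic in $\chi(G)$, so that
the variance is always within a polylogarithmic factor of the bound for
independent variables. Nevertheless, \eqref{eq:GY} is tight on these graphs up
to a factor $\chi(G)^\eps$, once $a/\sqrt n$ is large enough and $a\le n/2$.
We know of no earlier lower bound for this model that is superpolynomial in
$\vth(G)$.

Our graphs are built from the forbidden-distance graphs of Frankl and R\"odl
\cite{FR87}. Large gaps between $\vth$ and $\chi$ are well known \cite{KMS98},
and Kauers, O'Donnell, Tan and Zhou \cite{KOTZ14} showed that degree-four
sum-of-squares proofs detect such a gap on certain Frankl--R\"odl graphs. Those
results concern colorings and their relaxations, whereas we must produce random
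variables. We start from linear programming duality, as in
\cite{BGP12,PYY11,BS14}. The main work is then an estimate for nonnegative
polynomials whose monomials are supported on independent sets.

\subsection{Motivation}

\subsubsection{Improving the bound}
The parameter $\vth(G)$ lies between the clique number and the chromatic number,
and is computable by semidefinite programming. Since it can replace $\chi(G)$
when $t=2$, it is the natural candidate for strengthening \eqref{eq:GY}.
Corollary~\ref{cor:main} shows that for even $t\ge4$ one cannot lower the
exponent of $\chi(G)$ at all, even at the price of an arbitrary polynomial in
$\vth(G)$.

\subsubsection{Limited versus full independence}
If independent sets are fully independent, or just $(t+2)$-wise independent,
then a small $\vth(G)$ does lower the exponent of $\chi(G)$ in the $t$-th moment
(see \eqref{eq:interp} below). So our lower bound needs both ingredients of the
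model of \cite{GY07}, and could not be obtained in the setting of \cite{J04}.

\section{Definitions}

We write $[n]=\{1,\ldots,n\}$. Graphs are finite and simple, and $\chi(G)$ is
the chromatic number of $G$. The first definition is from \cite{GY07}.

\begin{definition}[$t$-agree]
Random variables indexed by the vertices of $G$ \emph{$t$-agree} with $G$ if,
for every independent set $S$ of at most $t$ vertices, the variables indexed by
$S$ are independent.
\end{definition}

\begin{definition}[strict vector chromatic number]
$\vth(G)$ is the least $\theta$ for which some real symmetric matrix $g$ has
$g_{vv}=\theta$ for all vertices $v$, has $g_{vv'}=0$ for all edges $vv'$, and
remains positive semidefinite after the all-ones matrix is subtracted.
\end{definition}

\begin{definition}[blow-up]
The \emph{$M$-fold blow-up} of a graph replaces each vertex by $M$ nonadjacent
twins, and each edge by a complete bipartite graph.
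\end{definition}

If $[0,1]$-valued variables $2$-agree with an $n$-vertex graph $G$, then an
optimal matrix $g$ gives the standard estimate
\begin{equation}\label{eq:var}
\mathrm{Var}[X]\le\sum_{v,v'}g_{vv'}\,\mathrm{Cov}(X_v,X_{v'})
=\vth(G)\sum_v\mathrm{Var}[X_v]\le n\vth(G)/4 .
\end{equation}

\section{Results}

Our main result is the following lower bound.

\begin{theorem}\label{thm:main}
Let $t\ge4$ be even and let $\eps\in(0,1)$. There is $c=c(t,\eps)$ such that for
every sufficiently large integer $k$ there are a number $a_0=a_0(t,\eps,k)$ and
arbitrarily large graphs $G$ with the following properties, where $n=|V(G)|$.
\begin{enumerate}
\item $\chi(G)\le k$ and $\vth(G)\le(\ln k)^c$.
\item For every $a$ with $a_0\sqrt n\le a\le n/2$, there are $Be(1/2)$ random
variables that $t$-agree with $G$ and whose sum $X$ satisfies
$$\Pr\left[X-n/2\ge a\right]\ge k^{-\eps}\cdot\left(\frac{\sqrt{nk}}{a}\right)^t .$$
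\end{enumerate}
\end{theorem}

Comparing with \eqref{eq:GY} gives $\chi(G)=\Omega(k^{1-2\eps/t})$, so $\vth(G)$
is indeed polylogarithmic in $\chi(G)$.

\begin{corollary}\label{cor:main}
Let $t\ge4$ be even, let $\eps\in(0,1)$, and let $f$ be a positive nondecreasing
function with $f(x)\le\exp(x^{o(1)})$ as $x\to\infty$. Then \eqref{eq:GY}
becomes false if $\chi(G)$ is replaced by $f(\vth(G))\cdot\chi(G)^{1-\eps}$.
\end{corollary}

Indeed, on the graphs of Theorem~\ref{thm:main} the modified bound is at most
$k^{-\eps t/2+o(1)}(\sqrt{nk}/a)^t$. In contrast, suppose that the variables
$(t+2)$-agree with $G$. The proof in \cite{GY07} gives
$\E(X-\mu)^{t+2}=O((n\chi(G))^{t/2+1})$, so by H\"older's inequality and
\eqref{eq:var},
\begin{equation}\label{eq:interp}
\E(X-\mu)^t\le \mathrm{Var}[X]^{2/t}\left(\E(X-\mu)^{t+2}\right)^{1-2/t}
=O\left(n^{t/2}\,\vth(G)^{2/t}\chi(G)^{t/2-2/t}\right).
\end{equation}

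The graphs in Theorem~\ref{thm:main} are explicit. The random variables are not,
and we give no estimate for $a_0$. We leave open whether some rapidly growing
function of $t$ and $\vth(G)$ alone can replace $\chi(G)$.

\section{Proof of Main Result}

Fix an even $t\ge4$. The letter $C$ denotes constants that depend only on $t$.
We use Bonami's inequality \cite[Chapter 9]{O14}: a polynomial $f$ of degree $s$
in independent uniform signs, or in Gaussians, has $\|f\|_4\le3^{s/2}\|f\|_2$,
and hence $\|f\|_2\le3^s\|f\|_1$.

A \emph{tensor} of order $s$ over a finite set $W$ is a function
$T:W^s\to\mathbb C$, and its arguments are its \emph{legs}. Finite sets carry
the uniform probability measure, and $\|T\|$ is the $L^2$ norm. A \emph{cut} is
a partition of the legs into two nonempty sets. It makes $T$ the kernel of an
operator between two $L^2$ spaces. We let $\|T\|_*$ be the largest norm of such
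an operator, with $\|T\|_*=0$ if $s=1$. Thus $\|T\|_*\le\|T\|$.

The product $\otimes$ concatenates legs. If $T$ and $T'$ have order $s$ over $W$
and $W'$, then $T\boxtimes T'$ is their product as a function on
$(W\times W')^s$. Both the $L^2$ norm and the operator norm across a given cut
are multiplicative under $\boxtimes$.

\subsection{From random variables to polynomials}

Let $G_0$ be a graph on $V$, and let $\xi$ be a standard Gaussian vector in the
real space $L^2(V)$. A \emph{certificate} for $G_0$ is a nonnegative polynomial
$p$ on $L^2(V)$ of degree at most $t$, with $\E p(\xi)=1$, in which the variables
of each monomial form an independent set. Define symmetric linear functionals
on tensors of order $s$ by
$$P_s(x_1\otimes\cdots\otimes x_s)=\E\,\partial_{x_1}\cdots\partial_{x_s}p(\xi),$$
and put $P=P_t$. The degree-$t$ part of $p(x)$ is $P(x^{\otimes t})/t!$.
Moreover, $P(T)=0$ whenever $T$ is supported on $t$-tuples that contain an edge.

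\begin{lemma}\label{lem:dual}
Let $\tau>0$, and suppose that $P(\one^{\otimes t})\le\tau$ for every
certificate for $G_0$. Then there is $a_0$ such that for every blow-up $G$ of
$G_0$, with $n$ vertices, and every $a\in[a_0\sqrt n,n/2]$, some $Be(1/2)$
variables that $t$-agree with $G$ have
$\Pr[X-n/2\ge a]\ge\tau^{-1}(\sqrt n/a)^t$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of pairs $(M,a)$, with $n=M|V|$ and
$s=2a/\sqrt n\to\infty$, for which the largest possible probability $\delta$ is
less than $\tau^{-1}(2/s)^t$. Since $a\le n/2$, also $M\to\infty$.

Put $y_i=2X_i-1$. The constraints on the distribution are
$\E\prod_{i\in I}y_i=0$ for the nonempty independent sets $I$ of size at most
$t$. By linear programming duality, some combination $f$ of these monomials and
the constant $1$ dominates the indicator of $\{\sum y_i\ge2a\}$ and has mean
$\delta>0$ under the uniform measure. Average $f$ over permutations of twins.
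Then $f=\delta p(Z)$, where $Z(v)$ is $\sqrt{|V|/M}$ times the sum of $y_i$ over
the twins of $v$, and $p$ has degree at most $t$ and monomials supported on
independent sets of $G_0$. For uniform $y$ we have $\E p(Z)=\E|p(Z)|=1$.

Now $Z$ tends to $\xi$ in distribution, with bounded moments. So the functionals
$p\mapsto\E p(Z)$ and $p\mapsto\E|p(Z)|$ converge to their Gaussian versions,
uniformly on bounded sets of polynomials of degree at most $t$. The second limit
is a norm. Hence our polynomials are bounded, and a subsequence converges to
some $p_\infty$ with $\E p_\infty(\xi)=\E|p_\infty(\xi)|=1$. This limit is a
certificate.

The range of $Z$ contains a point $s'\one$ with $s\le s'\le s+2\sqrt{|V|}$, and
there $p(s'\one)\ge1/\delta>\tau(s/2)^t$. Dividing by $s^t$, we find that
$p_\infty$ has $P(\one^{\otimes t})\ge\tau\,t!/2^t>\tau$, a contradiction.
\end{proof}

\subsection{Nonnegative polynomials}

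For a sum $\kappa$ of tensors of positive orders, let $[e^\kappa]_s$ be the part
of order $s$ of $\sum_i\kappa^{\otimes i}/i!$. The ordering argument in the
next proof is in the spirit of Mingo and Speicher \cite{MS12}.

\begin{lemma}\label{lem:pos}
There is $c_0=c_0(t)>0$ such that every certificate has the following properties.
\begin{enumerate}
\item[(a)] $|P_s(T)|\le C\|T\|$ for every tensor $T$ of order $s\le t$.
\item[(b)] If $\kappa=\kappa_1+\cdots+\kappa_t$, where $\kappa_s$ is real of
order $s$ and $\|\kappa_s\|_*\le c_0$, then $\sum_{s=0}^tP_s([e^\kappa]_s)\ge0$.
\item[(c)] $|P(T)|\le C\|T\|_*$ for every tensor $T$ of order $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Hermite expansion gives $\sum_s\|P_s\|^2/s!=\E p(\xi)^2\le9^t$, proving (a).

For (b) we may assume that the $\kappa_s$ are symmetric. It suffices to find a
random vector $Z$ whose formal cumulant generating function agrees with
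$\|x\|^2/2+\sum_s\br{\kappa_s,x^{\otimes s}}$ up to degree $t$, because the sum
in (b) then equals $\E p(Z)$. By translating $Z$ we may assume $\kappa_1=0$.

Given real symmetric tensors $T=(T_2,\ldots,T_t)$ with $\|T_s\|_*\le2c_0\le1$,
define a centered vector $Z$ by
$$\br{Z,x}=\br{\xi,x}+\sum_{s=2}^t\,{:}\br{T_s,x\otimes\xi^{\otimes(s-1)}}{:}\,,$$
where the colons denote the Wick product. We use the diagram formula
\cite[Chapter 7]{PT11}: a joint cumulant of Wick products of Gaussians is the
sum of the products of covariances over all pairings of their factors that
connect all the Wick products and pair no two factors of the same one.

Thus the $s$-th cumulant of $Z$ is a sum of at most $C$ connected networks of
$s$ tensors. Each tensor is some $T_i$ or the identity matrix. It has one free
leg, and its other legs are contracted with other tensors. Networks with no
$T_i$ contribute the identity if $s=2$, and nothing otherwise. Networks with
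exactly one $T_i$ contribute $s!\,T_s$. Call the remaining sum $s!\,R_s(T)$.

The norm $\|\cdot\|_*$ of a network is at most the product of the norms
$\|\cdot\|_*$ of its tensors. To see this, fix a cut of the free legs. It splits
the tensors into nonempty sets $\mathcal A$ and $\mathcal B$. List $\mathcal A$
by decreasing distance from $\mathcal B$, and then $\mathcal B$ by increasing
distance from $\mathcal A$. Direct all contractions forwards, and view free legs
as inputs in $\mathcal A$ and outputs in $\mathcal B$. Each tensor in
$\mathcal A$ has a later neighbor and each tensor in $\mathcal B$ has an earlier
one. So every tensor has an input and an output, and the network is the
composition of the resulting operators, tensored with identities.

It follows that $\|R_s(T)\|_*\le Cc_0^2\le c_0$ if $c_0$ is small. By Brouwer's
theorem the map $T\mapsto(\kappa_s-R_s(T))_s$ has a fixed point, which gives the
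required $Z$.

For real $T$, part (c) is (b) with $\kappa=\pm c_0T/\|T\|_*$. For complex $T$,
take real and imaginary parts.
\end{proof}

A \emph{word} $w$ is a sequence of tensors, with repetitions allowed, whose
orders add up to $t$. We write $|w|$ for its length and $T_w$ for the tensor
product of its letters. A word in the formal letters
$U_1,\bar U_1,\ldots,U_m,\bar U_m$ is \emph{balanced} if each $U_i$ occurs as
often as $\bar U_i$.

\begin{lemma}\label{lem:bal}
Let $w=(U_1,\ldots,U_m)$ be a word of random tensors over $V$ that always satisfy
$\|U_i\|\le\Lambda$ and $\|U_i\|_*\le\delta$, where $\Lambda\ge1$ and $\delta>0$.
Then for $0<\eta\le1$,
$$\eta^{|w|}|P(\E T_w)|\le\sum_{w'\ \mathrm{balanced}}\eta^{|w'|}|P(\E T_{w'})|
+C\Lambda^t\delta^{1/t}.$$
\end{lemma}

\begin{proof}
Put $L=(c_0/(2t\delta))^{1/t}$. If $L<1$, use Lemma~\ref{lem:pos}(a). Otherwise,
for complex $z_i$ of modulus one, apply Lemma~\ref{lem:pos}(b) to
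$\eta\sum_iL^{s_i}(z_iU_i+\bar z_i\bar U_i)$, where $s_i$ is the order of $U_i$.
Divide by $L^t$ and bound the terms of order less than $t$ by (a). This gives
$$\E\,P\Big(\Big[\exp\Big(\eta\sum_i(z_iU_i+\bar z_i\bar U_i)\Big)\Big]_t\Big)
+C\Lambda^t/L\ge0 .$$
The left side is a nonnegative trigonometric polynomial, so the modulus of each
coefficient is at most the constant term. The coefficient of $z_1\cdots z_m$ is
$\eta^mP(\E T_w)$, since $\sum s_i=t$. The constant term is $C\Lambda^t/L$ plus
the sum of $\eta^{|w'|}P(\E T_{w'})/|w'|!$ over balanced words.
\end{proof}

\subsection{The graph}

Let $k\ge t$, $R\ge1$ and $q\equiv3\pmod4$ be positive integers. Put $N=q^2$ and
$$Q=\Big\{v\in\{-1,1\}^N:\prod_{x\in[N]}v(x)=1\Big\}.$$
The graph $G_0$ has vertex set $V=Q^R\times[k]$. Two vertices
$(v^1,\ldots,v^R,i)$ and $(u^1,\ldots,u^R,i')$ are adjacent if $i\ne i'$ and
$v^r\cdot u^r=-q$ for some $r$. We call the last component the \emph{color}.
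The colors and the matrix $g=\prod_r(1+v^r\cdot u^r/q)$ show that every blow-up
$G$ of $G_0$ has
\begin{equation}\label{eq:params}
\chi(G)\le k,\qquad\vth(G)\le(q+1)^R .
\end{equation}

The characters $\psi_S(v)=\prod_{x\in S}v(x)$ with $|S|<N/2$ form an orthonormal
basis of $L^2(Q)$. The equation $v\cdot u=-q$ means that the Hamming distance is
$(N+q)/2$, an even number. Let $A(v,u)$ be its indicator on $Q^2$, scaled to have
mean one. By Stirling's formula, $\|A\|^2=\|A\|_\infty\le Cq$. We have
$$A(v,u)=\sum_{|S|<N/2}\hat A_{|S|}\psi_S(v)\psi_S(u),$$
where $\binom Ni\hat A_i$ is the coefficient of $z^i$ in
$(1-z^2)^{(N-q)/2}(1-z)^q$. On the circle $|z|=1/q$ this polynomial has modulus
at most $e^{3/2}<5$. Since $\binom Ni\ge(N/2)^i/i!$ for $i<N/2$, we get
\begin{equation}\label{eq:coef}
\hat A_0=1,\qquad|\hat A_i|\le5\cdot i!\,(2/q)^i .
\end{equation}
For $1\le H\le q$, let $F$ be the part of $A$ with $|S|>H$. For large $q$,
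\begin{equation}\label{eq:tail}
\|F\|\le q,\qquad\|F\|_*\le q^{1-H/2},\qquad\|F\|_4\le Cq\,3^{H/2}.
\end{equation}
The first two bounds follow from Parseval's identity, using
$\binom Ni\ge\binom NH\ge q^H$ for $H<i<N/2$. The third follows from Bonami's
inequality for $A-F$, as $Q$ is half of the cube.

Fix a certificate for $G_0$. By averaging, which preserves
$P(\one^{\otimes t})$, we assume that it is invariant under permuting the colors
and under permuting the $N$ coordinates of any one copy of $Q$.

A coloring $(i_1,\ldots,i_t)$ of the legs has \emph{pattern} $\pi$ if $\pi$ is
the partition of the legs into its color classes. Let $E_\pi$ be $k^{|\pi|}$ times
the average of $\one_{i_1}\otimes\cdots\otimes\one_{i_t}$ over these colorings,
where $\one_i$ is the indicator of the color $i$. We regard a tensor $U$ of order
$t$ over $Q^r$ as a tensor over $Q^R$ that ignores the last $R-r$ copies of $Q$,
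and write
$$\br U_\pi=P(U\boxtimes E_\pi).$$
By symmetry, each single coloring of pattern $\pi$ gives the value
$k^{-|\pi|}\br U_\pi$. We always have $\|E_\pi\|\le C$. If $|\pi|=1$, then
$E_\pi=\sum_i\one_i^{\otimes t}$ has $\|E_\pi\|_*=k^{-t/2}$. By
Lemma~\ref{lem:pos}(a) and (c),
\begin{equation}\label{eq:color}
|\br U_\pi|\le C\|U\|\ \text{ for all }\pi,\qquad
|\br U_\pi|\le Ck^{-t/2}\|U\|\ \text{ if }|\pi|=1 .
\end{equation}

\subsection{The main estimate}

Our goal is to gain nearly the same factor $k^{-t/2}$ for all patterns. Put
$$\eta=k^{-t/(2R)},\qquad\gamma=1/(2t^2).$$
Each copy of $Q$ will contribute one factor $\eta$. To carry out the induction
we need a more general statement.

\begin{definition}[family]
Let $h\ge1$. An \emph{$(\ell,m,h)$-family} over $Q^r$ is a finite set $\K$ of
random tensors over $Q^r$, defined on one probability space and closed under
conjugation, such that always $\|K\|\le q^\ell$ and $\|K\|_*\le q^{-m}$ for
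$K\in\K$, and $\|\E T_w\|\le h$ for every word $w$ in $\K$. We write
$$\Gamma(\K)=\max_{w,\pi}\ \eta^{|w|}\,|\br{\E T_w}_\pi| .$$
\end{definition}

\begin{lemma}\label{lem:main}
There are positive integers $B_0,B_1,\ldots$, depending only on $t$, such that
the following holds. Let $0\le j\le R$, and let $\ell\ge2$ be an integer with
$k^t\le q^\ell$ and $B_j\ell\le q^\gamma$. Then every $(\ell,B_j\ell,h)$-family
$\K$ over $Q^{R-j}$ satisfies
$$\Gamma(\K)\le(q\ell^\ell)^{B_j}\,h\,\eta^j .$$
\end{lemma}

The rest of this subsection proves the lemma by induction on $j$. The case $j=0$
follows from \eqref{eq:color}. Let $j\ge1$, and set
$$B=6t^3(B_{j-1}+1),\qquad J=2t^2B^{t^2}\ell,\qquad H=tBJ,\qquad
d=\lfloor N/(4H)\rfloor .$$
Let $F$ be as in \eqref{eq:tail} for this $H$. A constant
$\lambda=\lambda(t)\in(0,1/8]$ will be chosen below, and the constants $C$ do not
depend on it. Constants in $O(\cdot)$ may depend on $t$, $\lambda$ and $B_{j-1}$.
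We choose $B_j$ last, large in terms of all of these. In particular, $q$ is as
large as we need, $H\le B_j\ell\le q^\gamma$, and $d\ge q^2/(8H)\ge q$. Note
also that $q^{-\ell/2}\le k^{-t/2}\le\eta^j$.

A \emph{diagram} $D=(w,\pi,S)$ consists of a word $w$ in $\K$, a partition $\pi$
of its $t$ legs, and a set $S_\alpha\subseteq[N]$ for each leg $\alpha$. The legs
of one letter of $w$ form a \emph{cluster}. The elements of
$\bigcup_\alpha S_\alpha$ are the \emph{coordinates} of $D$, and their number is
its \emph{size}. A coordinate is a \emph{link} between $\alpha$ and $\beta$ if it
lies in exactly the two sets $S_\alpha,S_\beta$ and these legs are in different
clusters. All other coordinates of $D$ are \emph{special}.

A link $x$ has weight $\omega_x=\lambda/q$. A special coordinate $x$ that lies
in $s$ sets has weight $\omega_x=q^{-s/(2t)}$. Let $\sigma(\pi)$ be the number of
singleton blocks of $\pi$, let $\Psi_S=\bigotimes_\alpha\psi_{S_\alpha}$, and put
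$$\omega(D)=\lambda^{-\sigma(\pi)}\prod_x\omega_x,\qquad
\val(D)=\frac{\eta^{|w|}\,|\br{\E T_w\boxtimes\Psi_S}_\pi|}{\omega(D)} .$$
Here $\Psi_S$ lives on copy number $R-j+1$ of $Q$, and we denote its arguments
by $v_\alpha$. Define $\val(D;\alpha,\beta)$ in the same way, with
$F(v_\alpha,v_\beta)\Psi_S$ in place of $\Psi_S$. Finally, let $\M$ be the largest
value of a diagram of size at most $2H$.

We bound $\M$ in three steps. Large diagrams are handled by the induction
hypothesis. A diagram with a suitable missing link has value much less than $\M$,
up to an error term, because $P$ vanishes on edges. Lemma~\ref{lem:bal} then
reduces every small diagram to these cases or to a single color.

For a diagram of size at most $2H$, fix disjoint sets $I_x\subseteq[N]$ of size
$d$, one for each coordinate $x$, that contain no coordinate of the diagram. By
symmetry, replacing any of the coordinates $x$ by elements of their sets $I_x$
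does not change $\br{\E T_w\boxtimes\Psi_S}_\pi$, with or without the factor $F$.
The sets $I_x$ cover at most half of $[N]$, so on their union a uniform point of
$Q$ has independent entries.

\begin{claim}\label{cl:large}
There is $\Delta=(q\ell^\ell)^{O(1)}h\eta^j$, with $\Delta\ge q^{-\ell}$, such
that every diagram $D$ of size at most $2H$ satisfies the following.
\begin{enumerate}
\item[(i)] If $|\pi|=1$, or if $D$ has size at least $J$, then $\val(D)\le\Delta$.
\item[(ii)] If $D$ has size at most $tJ$ and $\alpha,\beta$ are in different
clusters, then $\val(D;\alpha,\beta)\le\Delta$.
\end{enumerate}
\end{claim}

\begin{proof}
By averaging we may replace $\Psi_S$ by $\prod_xd^{-1/2}z_x$, where
$$z_x=d^{-1/2}\sum_{y\in I_x}\ \prod_{\alpha:\,x\in S_\alpha}v_\alpha(y).$$
The $z_x$ are independent and have $L^2$ norm one. Put
$\Theta=(\sqrt{8H}/\lambda)^{2H}=\ell^{O(\ell)}$. If $D$ has $s$ special
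coordinates, then $\prod_x(d^{-1/2}/\omega_x)\le\Theta q^{-s/2}$. So
\eqref{eq:color} proves (i) when $|\pi|=1$, and also when $s\ge\ell$. In the
remaining cases we construct a new family.

\emph{Choosing a scale.}
In (i) we now have size at least $J$ and $s<\ell$. There are fewer than $t^2$
pairs of legs. So for some $u=B^i\ell$ with $0\le i<t^2$, no pair has its number
of links in $(u,Bu]$. Call a pair, and its links, \emph{heavy} if it has more than
$Bu$ links. A heavy pair exists, since $(J-\ell)/t^2>B^{t^2}\ell$.

In (ii), put $u=tJ$, so that $H=Bu$. Declare $\{\alpha,\beta\}$ to be the only
heavy pair, and declare no link heavy. In both cases $\ell\le u\le tJ$, and at
most $t^2u$ coordinates are not heavy links.

\emph{The new family.}
For each coordinate $x$ that is not a heavy link, define a random function on $Q$ by
$$g_x(v)=d^{-1/4}\sum_{y\in I_x}\epsilon_yv(y)\ \text{ if $x$ is a link},\qquad
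g_x(v)=q^{1/(2t)}v(y_x)\ \text{ if $x$ is special}.$$
The signs $\epsilon_y$ and the elements $y_x\in I_x$ are uniform, and are
independent of each other and of $\K$. Join two clusters if a heavy pair runs
between them. This produces at most $|w|-1$ connected components.

For a component $\mathcal C$, let $Y^0_{\mathcal C}$ be the following function of
its legs. In (i), it is the product of $z_x$ over the heavy links of
$\mathcal C$. In (ii), it is $F(v_\alpha,v_\beta)$ if $\mathcal C$ contains these
legs, and $1$ otherwise. Obtain $Y_{\mathcal C}$ from $Y^0_{\mathcal C}$ by
multiplying by $g_x(v_\nu)$ for every leg $\nu$ of $\mathcal C$ and every
$x\in S_\nu$ that is not a heavy link. Let $\K'$ consist of the tensors
$$K'_{\mathcal C}=\Big(\bigotimes_{K\text{ a letter of $w$ in }\mathcal C}K\Big)
\boxtimes Y_{\mathcal C}$$
over $Q^{R-j+1}$, and their conjugates. In $\E\bigotimes_{\mathcal C}Y_{\mathcal C}$,
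each link contributes $z_x$ and each special coordinate contributes
$d^{-1/2}z_x/\omega_x$. The word $(K'_{\mathcal C})_{\mathcal C}$ is shorter than
$w$. So the value to be bounded is at most $\Theta\,\eta\,\Gamma(\K')$.

\emph{Its parameters.}
Put $\ell'=3t^3u$. There are at most $t^3u$ factors $g_x(v_\nu)$, each depending
on one leg and bounded by $q^2$. Together they increase the $L^2$ norm, and the
operator norm across any cut, by a factor of at most $q^{2t^3u}$. Since
$\|Y^0_{\mathcal C}\|\le q$, we get
$\|K'_{\mathcal C}\|\le q^{t\ell+2t^3u+1}\le q^{\ell'}$.

Consider a cut of $K'_{\mathcal C}$. If it splits a cluster, then the operator
norm is at most $q^{\ell'-B_j\ell}$, and $B_j\ell\ge H\ge Bu$. Otherwise it
separates a heavy pair, and then $Y^0_{\mathcal C}$ has operator norm at most
$q^{1-Bu/2}$. In (ii) this is \eqref{eq:tail}. In (i), $Y^0_{\mathcal C}$ is a
$\boxtimes$-product of the $z_x$, each of operator norm at most one, and more than
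$Bu$ of them have operator norm $d^{-1/2}\le q^{-1/2}$. Hence
$$\|K'_{\mathcal C}\|_*\le q^{\ell'-Bu/2}=q^{-B_{j-1}\ell'} .$$

The expectation of a word in $\K'$ is the $\boxtimes$-product of the expectation
of a word in $\K$ and the expectation of a word in the $Y_{\mathcal C}$. The
latter is a product of copies of $F$ on disjoint pairs of legs, and of one
polynomial for each $x$. This polynomial has degree at most $t$, uses only entries
indexed by $I_x$, and has $L^2$ norm at most $C$:
\begin{itemize}
\item For a heavy link it is a product of copies of $z_x$ on disjoint legs.
\item For another link, appearing on $i$ legs, it is $d^{-i/4}$ times a sum of at
most $Cd^{i/2}$ distinct characters.
\item For a special coordinate that appears in the word, its norm is at most
$q^{1/2}d^{-1/2}\le1$.
\end{itemize}
These polynomials are independent, so by Bonami's inequality their product has
$L^4$ norm at most $C^H$. By \eqref{eq:tail} and Cauchy--Schwarz, $\K'$ is
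therefore an $(\ell',B_{j-1}\ell',hq^tC^H)$-family.

We have $\ell\le\ell'=O(\ell)$ and $B_{j-1}\ell'\le H\le q^\gamma$. So the
induction hypothesis gives $\Gamma(\K')\le(q\ell^\ell)^{O(1)}h\eta^{j-1}$, and the
claim follows.
\end{proof}

Call a diagram \emph{open} if it has two legs that lie in different clusters, lie
in different blocks of $\pi$, and have no link between them.

\begin{claim}\label{cl:open}
An open diagram $D$ of size at most $tJ$ has $\val(D)\le40\lambda\M+\Delta$.
\end{claim}

\begin{proof}
Let $\alpha,\beta$ be such legs. Their colors differ on the support of $E_\pi$,
and $P$ vanishes on tuples that contain an edge. Hence
$$\br{\E T_w\boxtimes A(v_\alpha,v_\beta)\Psi_S}_\pi=0 .$$
For $T\subseteq[N]$, let $D_T$ be $D$ with $S_\alpha,S_\beta$ replaced by
$S_\alpha\triangle T,S_\beta\triangle T$. If $|T|\le H$, then $D_T$ has size at
most $2H$. Expanding $A$ gives
$$\val(D)\le\M\sum_{1\le|T|\le H}|\hat A_{|T|}|\,\frac{\omega(D_T)}{\omega(D)}
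+\val(D;\alpha,\beta).$$
The ratio of weights is a product $\prod_{x\in T}\rho_x$. If $x$ is not a
coordinate of $D$, then $\rho_x=\lambda/q$. If it is, then it remains a coordinate
of $D_T$, because it is not a link between $\alpha$ and $\beta$. All weights lie
in $[\lambda/q,q^{-1/(2t)}]$, so in this case $\rho_x\le q^{1-1/(2t)}/\lambda$.
Since $tJ\le q^\gamma$, we get $\sum_{x\in[N]}\rho_x\le2\lambda q$. By
\eqref{eq:coef}, the sum over $T$ is at most
$$\sum_{i\ge1}5\cdot i!\,(2/q)^i\,\frac{(2\lambda q)^i}{i!}\le40\lambda .$$
The last term is at most $\Delta$ by Claim~\ref{cl:large}(ii).
\end{proof}

\begin{claim}\label{cl:small}
A diagram $D$ of size less than $J$ has $\val(D)\le C(\lambda\M+\Delta)$.
\end{claim}

\begin{proof}
Let $D=(w,\pi,S)$ with $w=(K_1,\ldots,K_m)$. The random choices below are
independent of each other and of $\K$.

\emph{Encoding $D$ by random phases.}
For each pair $e$ of legs with a nonempty set $L_e$ of links, let
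$$f_e=\Big(\frac q{\lambda d}\Big)^{|L_e|/2}\sum_T\zeta_T\psi_T .$$
Here $T$ ranges over the sets that consist of one element of each $I_x$,
$x\in L_e$, and the $\zeta_T$ are uniform on the unit circle. Place $f_e$ on one
leg of $e$ and $\bar f_e$ on the other. For each special $x\in S_\alpha$, place
$q^{1/(2t)}v(x)$ on $\alpha$. Let $\phi_\alpha$ be the product of the functions
placed on $\alpha$.

Give the blocks of $\pi$ disjoint palettes of $\lfloor k/t\rfloor$ colors each.
For each block $W$ and each color $i$ in its palette, choose unit complex numbers
$(\zeta_{\alpha,i})_{\alpha\in W}$ uniformly subject to having product one. For
$\alpha\in W$, let $\varphi_\alpha=\sum_i\zeta_{\alpha,i}\one_i$, summed over the
palette, and multiply it by $\lambda$ if $|W|=1$. Define
$$U_b=K_b\boxtimes\bigotimes_\alpha\phi_\alpha\boxtimes\bigotimes_\alpha\varphi_\alpha
\qquad(b\in[m]),$$
where $\alpha$ ranges over the legs of $K_b$. In $\E\bigotimes_bU_b$, the phases
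force the two legs of each $e$ to use the same $T$, and the legs of each block to
use the same color. Therefore
$$\eta^m\Big|P\Big(\E\bigotimes_bU_b\Big)\Big|
=\Big(\frac{\lfloor k/t\rfloor}k\Big)^{|\pi|}\val(D)\ge(2t)^{-t}\val(D).$$
Bounding the $\phi_\alpha$ pointwise gives $\|U_b\|\le q^{\ell+4J}$ and
$\|U_b\|_*\le q^{4J-B_j\ell}$. As $B_j$ is large, the error term of
Lemma~\ref{lem:bal} is at most $q^{-\ell}\le\Delta$. There are at most $C$
balanced words $w'$, so it remains to show that each has
$\eta^{|w'|}|P(\E T_{w'})|\le C(\lambda\M+\Delta)$.

\emph{Expanding a balanced word.}
Each leg of $w'$ is a \emph{plain} or a \emph{conjugate} copy of a leg of $D$.
Expand all the sums over sets $T$ and over colors. In each term the phases have
expectation $0$ or $1$, and in the latter case we say that the term
\emph{survives}. A surviving term defines a diagram $D'$ of size at most $tJ$,
with some pattern $\pi'$, on the word obtained from $w'$ by replacing
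$U_b,\bar U_b$ by $K_b,\bar K_b$.

Define the \emph{mass} of the term as its coefficient times $k^{-|\pi'|}\omega(D')$.
Its contribution to $\eta^{|w'|}P(\E T_{w'})$ has modulus equal to its mass times
$\val(D')$. The total mass is a product of the following three parts.

\begin{enumerate}
\item \emph{Colors.} In a surviving term every block $W'$ of $\pi'$ satisfies:
\begin{quote}
$(*)$ $W'$ consists of copies of legs from one block $W$ of $\pi$, and the number
of plain copies minus the number of conjugate copies of $\alpha$ in $W'$ is the
same for all $\alpha\in W$.
\end{quote}
Let $s$ be the number of legs of $w'$ that are copies of singletons of $\pi$. By
$(*)$, $\sigma(\pi')\le s$. The colorings of pattern $\pi'$ together contribute at
most $\lambda^{s-\sigma(\pi')}\le1$.

\item \emph{Special coordinates of $D$.} Such a coordinate contributes
$\lambda q^{1/t-1}\le\lambda$ if it is a link of $D'$, and contributes $1$
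otherwise.

\item \emph{Links of $D$.} Since $w'$ is balanced, $f_e$ and $\bar f_e$ occur the
same number $n_e\le t/2$ of times, on $2n_e$ legs in distinct clusters. Every
surviving term arises by matching the occurrences of $f_e$ with those of
$\bar f_e$, and giving matched occurrences the same $T$. Fix the matchings, in one
of at most $C$ ways.

A link $x\in L_e$ then contributes the expectation of
$(q/\lambda)^{n_e}\prod_y\omega_y$, where $y$ ranges over the distinct values of
$n_e$ independent uniform draws from $I_x$, and weights are taken in $D'$. A value
drawn once is a link, and gives a factor $1$. A value drawn $i\ge2$ times is
special. Including the probability that $i$ given draws coincide, it gives a
factor of at most
$$(q/\lambda)^i\,q^{-i/t}\,d^{1-i}\le(8H/\lambda)^tq^{-2/t}\le q^{-1/t}.$$
So the choices with no repeated draw contribute at most $1$, and the others at most
$(1+Cq^{-1/t})^J-1\le\lambda$.
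\end{enumerate}

Call a surviving term \emph{exceptional} if $\sigma(\pi')<s$, or a special
coordinate of $D$ is a link of $D'$, or a draw is repeated. We have shown that the
total mass is at most $C$, and that the exceptional terms have mass at most
$C\lambda$. The latter thus contribute at most $C\lambda\M$. By
Claims~\ref{cl:large}(i) and~\ref{cl:open}, it suffices to show that in every
other surviving term, $D'$ is open or $|\pi'|=1$.

\emph{Finding a missing link.}
Suppose that such a $D'$ is not open and has $|\pi'|>1$. Let $L$ be the set of
legs of $D$ that have copies in $w'$. For $\alpha\in L$, let $\alpha^+$ and
$\alpha^-$ be its sets of plain and conjugate copies. They have equal, positive
size.

Every link of $D'$ joins an occurrence of some $f_e$ to an occurrence of
$\bar f_e$. So there is no link inside $\alpha^+$, inside $\alpha^-$, or between
$\alpha^+$ and $\beta^-$ for $\alpha\ne\beta$. The two legs of any such pair are
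also in different clusters. As $D'$ is not open, they are in the same block of
$\pi'$. There are three cases.
\begin{itemize}
\item If $|L|\ge3$, these pairs connect all the legs, so $|\pi'|=1$.
\item If $L=\{\alpha,\beta\}$, the blocks must be $\alpha^+\cup\beta^-$ and
$\alpha^-\cup\beta^+$. This violates $(*)$.
\item If $L=\{\alpha\}$, the blocks must be $\alpha^+$ and $\alpha^-$. By $(*)$,
$\{\alpha\}$ is a block of $\pi$, so $s=t$. Both blocks of $\pi'$ have size
$t/2\ge2$, so $\sigma(\pi')=0$ and the term is exceptional.
\end{itemize}
Each case is a contradiction. (The last is where the argument fails for $t=2$.)
\end{proof}

Claims~\ref{cl:large}(i) and~\ref{cl:small} give $\M\le C(\lambda\M+\Delta)$.
Choose $\lambda$ so that $C\lambda\le1/2$. Since $\M$ is finite, $\M\le2C\Delta$.
The diagrams of size zero show that $\Gamma(\K)\le\lambda^{-t}\M$. This proves
Lemma~\ref{lem:main} for sufficiently large $B_j$.\qed

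\subsection{Choosing the parameters}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $R=\lceil t^2/\eps\rceil$ and $b=\max\{2/\gamma,\,4tB_R/\eps\}$. Let $q$ be the
least integer with $q\ge(\ln k)^b$ and $q\equiv3\pmod4$, and let
$\ell=\lceil t\ln k/\ln q\rceil$. For large $k$ we have
$$2\le\ell\le\ln k,\qquad k^t\le q^\ell,\qquad B_R\ell\le q^\gamma,\qquad
\ell^\ell\le q^{\ell/b}\le(qk^t)^{1/b}.$$

The constant $1$, viewed as a tensor of order one over the one-point set $Q^0$,
forms an $(\ell,B_R\ell,1)$-family. Its only word has length $t$. So
Lemma~\ref{lem:main} with $j=R$ gives, for every $\pi$,
$$|\br{\one^{\otimes t}}_\pi|\le(q\ell^\ell)^{B_R}\eta^{R-t}
\le q^{2B_R}\,k^{\eps/4}\,k^{-t/2+\eps/2}.$$
Each pattern $\pi$ has at most $k^{|\pi|}$ colorings. Summing over all colorings,
we find that for large $k$ every certificate for $G_0$ satisfies
$$P(\one^{\otimes t})\le\sum_\pi|\br{\one^{\otimes t}}_\pi|\le k^{-t/2+\eps}.$$
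By Lemma~\ref{lem:dual}, all blow-ups $G$ of $G_0$ have the second property in the
theorem. The first property follows from \eqref{eq:params}, with $c=2bR$.
\end{proof}

\end{document}
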